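\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Guardrail Staircase: Sharp Multiplicity Exponents for Pruned Multi-Objective Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter with many candidate policies and $s$ \emph{guardrail} outcomes will often discard the policies that appear to violate a guardrail, and then test a shortlist of the others on the same data. For a shortlist fixed in advance, a Bonferroni correction charges a factor $s$ for the guardrails, and the intersection--union principle shows that even this factor is unnecessary. We ask what guardrails cost once they have also been used for pruning. The cost can be \emph{any integer power of $s$}. Suppose that policies are certified at $z$ standard errors and pruned at $(1-m)z$, where $m>1$. For a shortlist of fixed size and large $z$, the worst-case probability of deploying an unsafe policy exceeds its nominal value by a factor of order $s^d$, where $d=\lfloor\log_2(m^2/(m^2-1))\rfloor$. The exponent jumps at $m=\sqrt2,\sqrt{4/3},\sqrt{8/7},\dots$, and between jumps our upper and lower bounds match up to constants. We also locate the jumps for growing shortlists, and show that pruning on the sign of the estimates costs $s^{(1+o(1))\log_2 z}$ over a wide range of $s$. The upper bounds hold in the large-sample limit, uniformly over policy classes of every size and correlation structure. The lower bounds are attained by two-arm randomized experiments with bounded outcomes.
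\end{abstract}

\noindent\textbf{Keywords:} Safe Policy Learning, Selective Inference, Intersection--Union Tests, Gaussian Isoperimetry

\section{Introduction}

A new decision policy is usually deployed only if an experiment shows that it respects several constraints at once. A notification policy, for example, may have to hold down delivery costs, unsubscribe rates and complaints, in every market where it runs. When there are thousands of candidates and the effects are small, correcting for all of them leaves little power. It is tempting to drop the candidates that look bad on some guardrail and to correct only for those that remain.

Cho, Pop, Evnine and Kallus \cite{snpl} build their method, safe noisy policy learning (SNPL), on this idea. SNPL scores each policy by its worst guardrail, scans the class until $\eta$ policies have passed a threshold, and then tests all $s$ guardrails of those policies jointly. It adds Laplace noise to the scan in order to control selection effects. This noise is large. Under the recommended tuning its scale never becomes small relative to the standard errors, and with the finite-sample parameters of their case study it is at least $800$ standard errors.\footnote{In the notation of \cite{snpl}, the scale is $4B\eta/\epsilon$ with $B\ge 2\xi/n$, $\eta=10$ and $\epsilon=0.1/\sqrt n$. Every standard error is at most $\xi/\sqrt n$.} Without the noise, a scan that prunes and certifies at the same threshold can fail with probability near one. The deterministic remedy is to prune more leniently than one certifies.

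In such a scan the guardrails play two roles. As tests, additional guardrails make an unsafe policy harder to certify. As filters, they remove that policy's competitors from the shortlist and so conceal how many policies were tried. This raises the question that we study: \emph{how must the correction grow with the number of guardrails when the same guardrails are used to prune?}

One would expect a factor of either $1$ or $s$. We show that both occur, and so do $s^2,s^3,\dots$. Let $\alpha$ be the nominal error of the shortlist, and let $\Delta$ be the gap between the two thresholds in standard errors. For small $\alpha$, the worst-case error is of order $\alpha s^d$. The exponent rises from $d-1$ to $d$ as $\Delta$ falls through
\begin{equation}\label{eq:intro}
\Delta_d\sim\sqrt{2\log\frac{\eta}{\alpha}+\frac{2}{2^d-1}\log\frac1\alpha}\,,\qquad d=1,2,\dots
\end{equation}
Up to constants, correcting for $\eta$ tests is therefore enough above $\Delta_1$. Correcting for $\eta s$ tests, the count used by SNPL, is enough above $\Delta_2$ and fails below it. No fixed power of $s$ is enough if one discards every policy with a negative guardrail estimate.

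\paragraph{Outline} Section \ref{sec:related} reviews earlier work. Section \ref{sec:setup} defines the scan and its worst-case error. Section \ref{sec:bounds} gives upper and lower bounds that hold at every critical value. Section \ref{sec:main} combines them into our main theorem and discusses the choice of thresholds. All proofs are in Appendix \ref{sec:proofs}.

\section{Related Work}\label{sec:related}

The question connects four lines of research: (i) safe policy learning, (ii) screening before multiple testing, (iii) locally adaptive post-selection inference, and (iv) the geometry of separated sets.

\paragraph{Safe Policy Learning and Algorithmic Stability} High-confidence policy improvement \cite{thomas} selects and tests on separate samples. SNPL \cite{snpl} uses one sample for both. It combines the sparse vector technique \cite{dworkroth} with a stability correction of the kind developed in \cite{zrnicjordan}. We take the model, the notion of safety and the capped scan from \cite{snpl}. Their analysis does not apply to a deterministic scan, and our lower bounds do not contradict their guarantee for the noisy one.

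\paragraph{Screening Before Multiple Testing} A fixed candidate that must pass all of $s$ tests needs no correction for $s$ \cite{berger}. Zhao, Small and Su \cite{zss} and Ellis, Pecanka and Goeman \cite{epg} discard large $p$-values and correct only for the rest. They prove validity under independence and under some forms of dependence, and \cite{epg} gives a counterexample with two negatively correlated tests. Two-step tests of moment inequalities \cite{rsw,cck} allow arbitrary correlation, but their screening thresholds grow with the number of candidates. In these screening results each candidate has a single statistic, so the dependence on $s$ does not arise.

\paragraph{Locally Adaptive Post-Selection Inference} Conditional and hybrid inference \cite{akm}, locally simultaneous inference \cite{lsi} and the zoom correction \cite{zoom} all discount uncompetitive candidates. See \cite{effective} for recent work on adapting to the effective number of competitors of a Gaussian winner. Counting candidates by their distance from the best goes back at least to shell bounds \cite{shell}. The large margin mechanism \cite{lmm} uses a margin to remove all dependence on the size of the class in private selection, and our gap $\Delta$ plays the same role. To our knowledge, this literature does not determine how the cost of selection depends on the number of constraints that define it.

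\paragraph{Geometry of Separated Sets} Rankin \cite{rankin} showed that a Hilbert ball of radius less than $\Delta/\sqrt2$ contains boundedly many $\Delta$-separated points. This accounts for our first jump when $\eta$ is fixed. In larger balls, pairwise separation gives no dimension-free bound. Our Lemma \ref{lem:halving} still gives one, because it uses the fact that each policy's region has only $s$ faces. Concentration for several separated sets is studied in \cite{gozlan}. Our remaining tools are standard: Gaussian isoperimetry \cite{borell} and the entropy method \cite{blm}. The tree-structured covariance in our lower bound is that of Derrida's generalized random energy model \cite{derrida}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

The data are $n$ i.i.d.\ copies of $O=(X,A,Y)$, with covariate $X$, action $A\in[K]$ and outcomes $Y_j\in[0,1]$. A policy $\pi$ plays action $k$ with probability $\pi(x,k)$, and $V_j(\pi)$ is the mean of $Y_j$ under $\pi$. We are given a baseline $\pi_0$, a finite ordered list of candidates $\pi_1,\dots,\pi_N$, a goal outcome, guardrails $\Scal=[s]$ and tolerances $w\in[-1,0]^s$. A policy is \emph{unsafe} if
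\[
D_j(\pi):=V_j(\pi)-(1+w_j)V_j(\pi_0)<0\quad\text{for some }j\in\Scal.
\]
The baseline is never unsafe. We write $\tail$ for the upper tail of the standard normal distribution.

\begin{assumption}[Known Design]\label{ass:design}
The propensities $e(k,x)=P(A=k\mid X=x)$ are known, and they are at least a fixed constant $c\in(0,1/2]$.
\end{assumption}

\begin{definition}[Guardrail Scores]\label{def:scores}
Let $\tilde\mu_j(k,x)\in[0,1]$ be regression functions chosen without using the sample. They need not be correct, and $\tilde\mu=0$ gives inverse propensity weighting. Set
\[
\psi_j(O,\pi)=\sum_{k\in[K]}\pi(X,k)\left(\tilde\mu_j(k,X)+\frac{\mathbf 1[A=k]\,(Y_j-\tilde\mu_j(k,X))}{e(k,X)}\right).
\]
The variable $\phi_{ij}=\psi_j(O,\pi_i)-(1+w_j)\psi_j(O,\pi_0)$ has mean $D_j(\pi_i)$. Let $\hat D_{ij}$ and $\hat\sigma_{ij}^2$ be its empirical mean and variance. For a fixed floor $\sigma_0\in(0,1/8]$, define
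\[
Z_{ij}=\frac{\sqrt n\,\hat D_{ij}}{\max(\hat\sigma_{ij},\sigma_0)},\qquad M_i=\min_{j\in\Scal}Z_{ij}.
\]
We call $M_i$ the \emph{score} of $\pi_i$.
\end{definition}

\subsection{Problem Statement}

Algorithm \ref{alg:scan} is the SNPL scan with the noise removed, a fixed critical value $z>0$, and a pruning threshold $y=z-\Delta$.

\begin{algorithm}[ht]
\caption{Pruning with a Margin}\label{alg:scan}
\begin{algorithmic}[1]
\State \textbf{input}: scores $M_1,\dots,M_N$, critical value $z$, margin $\Delta$, shortlist size $\eta$.
\State Set $\widehat\Pi=\emptyset$ and $y=z-\Delta$.
\For{$i=1,\dots,N$}
\State Add $\pi_i$ to $\widehat\Pi$ if $M_i>y$ and $|\widehat\Pi|<\eta$.
\EndFor
\State Certify every $\pi_i\in\widehat\Pi$ with $M_i\ge z$.
\State \textbf{return} the certified policy with the best estimated goal value, or $\pi_0$ if there is none.
\end{algorithmic}
\end{algorithm}

If the shortlist were fixed in advance, the limiting probability of returning an unsafe policy would be at most $\eta\tail(z)$, whatever the value of $s$ \cite{berger}. We measure the cost of pruning against this benchmark.

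\begin{definition}[Pruning Penalty]\label{def:penalty}
The \emph{nominal level} is $\alpha=\eta\tail(z)$. The \emph{worst-case error} and the \emph{pruning penalty} are
\[
\Err=\limsup_{n\to\infty}\ \sup\ P(\text{Algorithm \ref{alg:scan} returns an unsafe policy}),\qquad R=\frac{\Err}{\alpha}.
\]
At each $n$, the supremum is over all distributions satisfying Assumption \ref{ass:design}, and all baselines, tolerances, regression functions and finite candidate lists. The parameters $(z,\Delta,\eta,s)$ are held fixed.
\end{definition}

By construction, Algorithm \ref{alg:scan} is asymptotically $(\Scal,R\alpha,w)$-safe in the sense of \cite{snpl}. Our aim is to determine $R$.

\begin{remark}[Why take the supremum before the limit?]
If the distribution and the candidates are fixed, the score of every unsafe policy tends to $-\infty$, and all choices of thresholds look equally safe. Definition \ref{def:penalty} allows effects of order $n^{-1/2}$ and lists that grow arbitrarily fast. This is the regime of weak signals and large classes for which pruning is intended.
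\end{remark}

\section{Post-Selection Error Bounds}\label{sec:bounds}

We first pass to a Gaussian problem and bound its error geometrically. We then describe experiments in which the error is large.

\subsection{Reduction to Gaussian Scores}

\begin{definition}[Gaussian Instance]\label{def:gauss}
A Gaussian instance consists of a finite-dimensional Euclidean space with standard Gaussian measure $\nu$, and affine functions
\[
\zeta_{ij}(x)=h_{ij}+\ip{u_{ij}}{x},\qquad \|u_{ij}\|\le1,\quad i\in[N],\ j\in[s],
\]
such that $\min_jh_{ij}\le0$ for every $i$. We write $M_i(x)=\min_j\zeta_{ij}(x)$ and
\[
C_i=\bigl\{x:\ M_i(x)\ge z,\ \ \#\{i'<i:M_{i'}(x)>y\}\le\eta-1\bigr\}.
\]
The \emph{error} of the instance is $\nu(\bigcup_iC_i)$.
\end{definition}

Here $C_i$ is the event that policy $i$ is certified, and every policy is unsafe or on the boundary.

\begin{lemma}[Uniform Gaussian Reduction]\label{lem:reduction}
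For $\Delta>0$, $\Err$ is at most the supremum of the errors of Gaussian instances with the same $(z,\Delta,\eta,s)$.
\end{lemma}

No central limit theorem is available for the whole list, since $N$ is unrestricted. The proof shows that a bounded number of policies account for all but an arbitrarily small part of the error.

\subsection{Upper Bounds by Halving}

A policy can be pruned in only $s$ ways, one for each guardrail. It therefore splits the data sets on which later policies are certified into $s+1$ groups. Each of the $s$ groups in which it is pruned has its barycenter at distance at least $\Delta$ from the policy's own region. This forces the barycenter of the whole to be closer to the origin than the bound known for its parts. The next lemma iterates this observation.

\begin{lemma}[Halving]\label{lem:halving}
Fix a Gaussian instance and a point $x_0$. Let $Q$ be a finite measure on $\Omega=\{(x,i):i\in[N],\,x\in C_i\}$ that has a finite first moment and gives mass at most $p$ to each label $i$. For measurable $U\subseteq\Omega$, put
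\[
\Ecal(U)=\frac{1}{Q(U)}\Bigl\|\int_U(x-x_0)\,dQ\Bigr\|^2,
\]
with $\Ecal(U)=0$ if $Q(U)=0$. Suppose that $0\le r<\Delta$ and $\lambda,\kappa_0,\kappa_1\ge0$ satisfy
\begin{enumerate}
\item[(a)] $\Ecal(U)\le\lambda Q(U)+\kappa_0$ for every $U$;
\item[(b)] $\Ecal(U)\le r^2Q(U)+\kappa_1/N$ for every $U$ whose points all have the same label.
\end{enumerate}
Let $k=\lfloor\log_2(1+\lambda/(\Delta^2-r^2))\rfloor$ and $S_k=\sum_{l=0}^k(s+1)^l$. Then
\begin{equation}\label{eq:halving}
Q(\Omega)\le\frac{(s+1)\kappa_0+\kappa_1+\Delta^2\eta p}{\Delta^2-r^2-2^{-k-1}(\lambda+\Delta^2-r^2)}\;S_k .
\end{equation}
\end{lemma}

Each round of the proof halves the distance from $\lambda$ to the negative number $r^2-\Delta^2$, and multiplies the additive term in (a) by $s+1$. The number of rounds needed to make $\lambda$ negative determines the integer exponent.

Applied to a counting measure, the lemma limits how many of the sets $C_i$ can come near a single point. Together with isoperimetry, this gives an explicit bound on the penalty.

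\begin{lemma}[Upper Bound at Every Critical Value]\label{lem:upper}
Let $\Gamma_s(\theta)=1$ for $0<\theta\le1/2$. For $1/2<\theta<1$, let
\[
\Gamma_s(\theta)=\frac{S_k}{1-\theta^2-2^{-k-1}},\qquad k=\Bigl\lfloor\log_2\frac1{1-\theta^2}\Bigr\rfloor .
\]
For all $z,\Delta>0$, all $\eta,s\ge1$ and all $\theta\in(0,1)$, we have $R\le\Gamma_s(\theta)/\tail(z-\theta\Delta)$.
\end{lemma}

This bound yields the correct exponent when $\eta$ is fixed. For large shortlists we apply Lemma \ref{lem:halving} a second time, to the Gaussian measure itself.

\subsection{Lower Bounds from Two-Arm Experiments}

An arbitrary Gaussian instance need not come from an experiment, because all policies are evaluated on the same $s$ outcomes. We therefore prove the lower bounds within the model of Section \ref{sec:setup}. Both constructions use two equally likely actions, deterministic candidates and $w=0$, with the logging policy as the baseline.

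\begin{lemma}[Independent Candidates]\label{lem:independent}
For all $z>0$, $\Delta\ge0$ and $\eta,s\ge1$,
\[
\Err\ge1-\Bigl(1-\frac{\tail(z)}{\tail(y)}\Bigr)^{\eta}\ge\frac12\min\Bigl\{1,\frac{\alpha}{\tail(y)}\Bigr\}.
\]
In particular, $\Err=1$ when $\Delta=0$.
\end{lemma}

\begin{lemma}[Tree-Structured Candidates]\label{lem:tree}
For an integer $d\ge1$, put
\[
t=\sqrt{2\log(8s^d)},\qquad b=t+\sqrt{2\log(2\eta s^d)}.
\]
Suppose that $b<z$ and
\begin{equation}\label{eq:treecond}
(\Delta+2t)^2\le z^2+\frac{z^2-b^2}{2^d-1}.
\end{equation}
Then there are experiments, indexed by $n$, in which every candidate is unsafe and
\[
\liminf_{n\to\infty}P\Bigl(\max_iM_i\ge z\ \text{ and }\ \#\{i:M_i>y\}\le\eta\Bigr)\ge\frac{\alpha}{4}\Bigl(\frac{s}{2d}\Bigr)^d .
\]
Consequently $R\ge\frac14\left(\frac{s}{2d}\right)^d$.
\end{lemma}

In this construction, clusters of about $\eta/2$ policies sit at the leaves of a tree of depth $d$. Each level of the tree receives about $s/d$ guardrails, and each of these compares a policy's own branch with one sibling branch. When one policy is lucky, almost all policies outside its cluster fail a guardrail at the level where they branch off. The analyst sees at most $\eta$ survivors, although the number of chances for a false certification was of order $\eta s^d$.

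\section{The Price of Guardrails in Safe Policy Learning}\label{sec:main}

We now let the critical value grow. The shortlist size and the number of guardrails may stay fixed or grow with it.

\begin{theorem}[The Guardrail Staircase]\label{thm:main}
Fix $m>0$ and $\beta\in[0,1]$. Let $z\to\infty$ with $\Delta=mz$, $\alpha=\eta\tail(z)\le1$,
\[
\frac{2\log\eta}{z^2}\to\beta,\qquad\text{and}\qquad\log s=o(z^2).
\]
\begin{enumerate}
\item[(i)] \textbf{Pruning below zero.} Let $m>1$ and
\begin{equation}\label{eq:d}
d=\Bigl\lfloor\log_2\frac{m^2-\beta}{m^2-1}\Bigr\rfloor .
\end{equation}
There are constants $c_1,c_2>0$, depending only on $(m,\beta)$, such that $R\le c_2s^d$ for all large $z$. If $d=0$ or the logarithm in \eqref{eq:d} is not an integer, then for all large $z$,
\[
c_1s^d\le R\le c_2s^d .
\]
\item[(ii)] \textbf{Pruning at zero.} Let $m=1$ and $\beta<1$. If $\log s=z^{o(1)}$ and $\log s/\log\log z\to\infty$, then
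\[
R=s^{(1+o(1))\log_2z}.
\]
\item[(iii)] \textbf{Pruning above zero.} If $m<1$, then
\[
\log R=\bigl(\min\{(1-m)^2,\,1-\beta\}+o(1)\bigr)\frac{z^2}{2}.
\]
\end{enumerate}
\end{theorem}

The exponent in part (i) reaches $d\ge1$ at $m^2=1+(1-\beta)/(2^d-1)$. Since $z^2\sim2\log(\eta/\alpha)$, these are the margins in \eqref{eq:intro}. Table \ref{tab:steps} lists the first four steps for a shortlist of fixed size.

\begin{table}[ht]
\centering
\caption{The number of tests to correct for, up to constants, when $\eta$ is fixed and $z$ is large.}\label{tab:steps}
\medskip
\begin{tabular}{ccc}
\toprule
Relative margin $m=\Delta/z$ & Pruning threshold $y/z$ & Number of tests\\
\midrule
$m>\sqrt2$ & below $-0.414$ & $\eta$\\
$\sqrt{4/3}<m<\sqrt2$ & $-0.414$ to $-0.155$ & $\eta s$\\
$\sqrt{8/7}<m<\sqrt{4/3}$ & $-0.155$ to $-0.069$ & $\eta s^2$\\
$\sqrt{16/15}<m<\sqrt{8/7}$ & $-0.069$ to $-0.033$ & $\eta s^3$\\
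\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope of the Lower Bound} On the event in Lemma \ref{lem:tree}, the cap excludes no policy. The lemma therefore applies to every procedure that deploys a candidate whenever at most $\eta$ scores exceed $y$ and one reaches $z$. Reordering the scan, keeping the best $\eta$ survivors, or abstaining when too many survive cannot remove the penalty. Neither can a covariance-adjusted (sup-$t$) correction over the survivors, since its critical value is at most the Bonferroni value for $\eta s$ tests.

\paragraph{Guidelines for Hyperparameter Selection} By part (i), safety at a small level $\alpha_0$ calls for a per-test level of order $\alpha_0/(\eta s^d)$.

\textbf{Selection of $\Delta$.} A smaller margin removes more poor candidates, which leaves room on the shortlist for good ones. Within one step of the staircase, reducing the margin changes only the constant in the correction. Crossing to the next step costs a factor of order $s$. At a given $z$, Lemma \ref{lem:upper} provides an explicit calibration. For example, $\Delta=2z$ and $\theta=1/2$ give $R\le2$ for every $s$.

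\textbf{Selection of $\eta$.} As $\beta$ increases, all the jumps move toward $m=1$. If $\alpha$ is fixed and $\eta\to\infty$, then $\beta=1$ and $d=0$ for every $m>1$. Guardrails are thus most costly for short lists tested at high confidence.

\section{Conclusions}

Guardrails need no multiplicity correction when they are used only for testing. When they are also used for pruning, the worst-case correction is of order $s^d$, with the integer $d$ given by \eqref{eq:d}. This holds however large the policy class is, and the exponent diverges as the pruning threshold approaches zero.

These are worst-case statements in which $n\to\infty$ before $z\to\infty$. The constants are not optimized, and Lemma \ref{lem:tree} requires critical values well above conventional ones. We make no claim about the size of the effect in a typical experiment. Finite-sample versions, cross-fitted regressions, and the behavior exactly at the jumps remain open.

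\appendix
\section{Proofs}\label{sec:proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For $\delta\ge0$, the ratio $\tail(x)/\tail(x-\delta)$ is nonincreasing in $x$, because $\tail$ is log-concave. Also $\tail(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and $\log\tail(x)\sim-x^2/2$ as $x\to\infty$.
\item[(F2)] \emph{Gaussian isoperimetry} \cite{borell}. If a Borel set $F$ has $\nu(F)=\tail(x)$, then its open $\delta$-neighborhood has measure at least $\tail(x-\delta)$.
\item[(F3)] \emph{Entropy} \cite[Chapter 4]{blm}. For bounded $g\ge0$, let $\Ent(g)=\EE[g\log g]-\EE g\log\EE g$. For every $a>0$, we have $\Ent(g)\le\EE[g\log(g/a)-g+a]$. If $g$ is a function of $n$ independent variables, then $\Ent(g)\le\sum_{l=1}^n\EE\,\Ent_l(g)$, where $\Ent_l$ is the entropy in the $l$th variable alone.
\end{enumerate}
We also use repeatedly that deleting candidates from the list can only enlarge the event that a given remaining candidate is certified.

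\paragraph{Proof of Lemma \ref{lem:reduction}} Take any sequence of problems indexed by $n$, and delete the safe candidates. Let $C_i$ now denote the event that $\pi_i$ is certified on the sample. It suffices to bound $\limsup_nP(\bigcup_iC_i)$.

\emph{Step 1: sensitivity.} We have $|\phi_{ij}|\le B:=2+2/c$. Replacing one observation changes $\hat D_{ij}$ by at most $2B/n$ and $\hat\sigma^2_{ij}$ by at most $5B^2/n$. Hence it changes $Z_{ij}$ by at most $\Lambda/\sqrt n$, where $\Lambda=2B/\sigma_0+5B^3/(2\sigma_0^3)$.

Let $T_i$ be the $\eta$th largest of $M_1,\dots,M_{i-1}$, with $T_i=-\infty$ if $i\le\eta$. Put
\[
J_i=\min(M_i-z,\ y-T_i),\qquad H_i=\{J_i>-\Delta/2\}.
\]
Then $C_i=\{J_i\ge0\}$, and one observation changes $J_i$ by at most $\Lambda/\sqrt n$. On $H_i$ we have $M_i>z-\Delta/2>T_i$. If $\eta+1$ of the events $H_i$ occurred together, the last of them would have $T_i>z-\Delta/2$, a contradiction. Therefore
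\begin{equation}\label{eq:sumH}
\sum_iP(H_i)\le\eta .
\end{equation}

\emph{Step 2: few policies matter.} Let $f=\min\{1,\max(0,1+4J_i/\Delta)\}$. This function equals $1$ on $C_i$ and vanishes unless $J_i>-\Delta/4$. Let $\bar f_l$ be its essential supremum over the $l$th observation, with the others held fixed. Once $\Lambda/\sqrt n\le\Delta/4$, we have almost surely
\[
0\le\bar f_l-f\le\frac{4\Lambda}{\Delta\sqrt n}\,\mathbf 1_{H_i}.
\]
For $x\in[0,1]$,
\[
x^2\log x^2-x^2+1=\int_x^14v\log(1/v)\,dv\le2(1-x)^2 .
\]
Apply (F3), taking $a=\bar f_l^{\,2}$ in the $l$th term. (If $\bar f_l=0$, that conditional entropy is zero.) This gives
\[
\Ent(f^2)\le2\sum_{l=1}^n\EE(\bar f_l-f)^2\le\frac{32\Lambda^2}{\Delta^2}P(H_i).
\]
Since $f$ vanishes outside $H_i$, Jensen's inequality on $H_i$ gives
\[
\Ent(f^2)\ge\EE[f^2]\log\frac1{P(H_i)}\ge P(C_i)\log\frac1{P(H_i)}
\]
whenever $P(H_i)>0$. Fix $q\in(0,1)$. By the last two displays and \eqref{eq:sumH},
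\begin{equation}\label{eq:rare}
\sum_{i:\,P(H_i)\le q}P(C_i)\le\frac{32\Lambda^2\eta}{\Delta^2\log(1/q)} .
\end{equation}
Delete these candidates as well. By \eqref{eq:sumH}, at most $\eta/q$ remain.

\emph{Step 3: the limit.} Let $\sigma_{ij}^2$ be the variance of $\phi_{ij}$. Every subsequence has a further subsequence along which the number of remaining candidates is constant, the covariance matrix of the variables $\phi_{ij}/\max(\sigma_{ij},\sigma_0)$ converges, and
\[
\frac{\sqrt n\,D_j(\pi_i)}{\max(\sigma_{ij},\sigma_0)}\to h_{ij}\in[-\infty,\infty].
\]
The limiting variances are at most one. Each candidate is unsafe, so $\min_jh_{ij}\le0$.

If $h_{ij}=+\infty$, replace $Z_{ij}$ by the constant $z$. If $h_{ij}=-\infty$, replace it by $\min(y,0)$. With probability tending to one, these replacements change none of the events $C_i$. The variables $\phi_{ij}$ are uniformly bounded, so the Lindeberg central limit theorem and Slutsky's lemma apply. They show that $(Z_{ij})$ converges in law to the array $(\zeta_{ij})$ of a Gaussian instance.

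The set of arrays on which some candidate is certified is closed. By the portmanteau theorem, the upper limit of its probability is at most the error of that instance. Add \eqref{eq:rare} and let $q\downarrow0$. \qed

\paragraph{Proof of Lemma \ref{lem:halving}} The proof uses neither $\nu$ nor the signs of the $h_{ij}$, so we may translate and assume $x_0=0$. We claim that if (a) holds with $\lambda\ge0$ and $\kappa_0$, then it also holds with
\begin{equation}\label{eq:step}
\lambda'=\frac{\lambda+r^2-\Delta^2}{2},\qquad\kappa_0'=(s+1)\kappa_0+\kappa_1+\Delta^2\eta p .
\end{equation}

Fix $U$ with mass $q>0$. Let $q_i$ and $b_i$ be the mass and barycenter of the part of $U$ with label $i$. Parts of mass zero are omitted throughout. Write $q_{>i}=\sum_{i'>i}q_{i'}$. Each $\zeta_{ij}$ is affine and is at least $z$ on $C_i$, so $\zeta_{ij}(b_i)\ge z$.

Partition the part of $U$ with labels greater than $i$ into $U_{i0},\dots,U_{is}$, as follows. A point goes to $U_{i0}$ if $M_i(x)>y$. Otherwise it goes to $U_{ij}$, where $j$ is the first index with $\zeta_{ij}(x)\le y$. Let $b_{ij}$ be the barycenter of $U_{ij}$. For $j\ge1$ we have $\zeta_{ij}(b_{ij})\le y$. Since $\|u_{ij}\|\le1$, this implies $\|b_i-b_{ij}\|\ge\Delta$. Hence
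\begin{align}
\Delta^2\bigl(q_{>i}-Q(U_{i0})\bigr)
&\le\sum_{j=0}^sQ(U_{ij})\|b_i-b_{ij}\|^2\notag\\
&=q_{>i}\|b_i\|^2-2\sum_{i'>i}q_{i'}\ip{b_i}{b_{i'}}+\sum_{j=0}^s\Ecal(U_{ij})\notag\\
&\le q_{>i}\|b_i\|^2-2\sum_{i'>i}q_{i'}\ip{b_i}{b_{i'}}+\lambda q_{>i}+(s+1)\kappa_0,\label{eq:pivot}
\end{align}
where the last line uses (a).

We multiply \eqref{eq:pivot} by $q_i$ and sum over $i$. Put $v=\sum_iq_i^2$, so that $v\le pq$. We have
\[
\sum_iq_iq_{>i}=\frac{q^2-v}2,\qquad
2\sum_{i<i'}q_iq_{i'}\ip{b_i}{b_{i'}}=q\,\Ecal(U)-\sum_iq_i^2\|b_i\|^2 .
\]
By the definition of $C_{i'}$, a point $(x,i')$ lies in at most $\eta-1$ of the sets $U_{i0}$. Thus $\sum_iq_iQ(U_{i0})\le(\eta-1)pq$. Rearranging the summed inequality gives
\[
q\,\Ecal(U)\le\sum_iq_i\|b_i\|^2(q_i+q_{>i})+(\lambda-\Delta^2)\frac{q^2-v}{2}+(s+1)\kappa_0q+\Delta^2(\eta-1)pq .
\]
By (b), $q_i\|b_i\|^2\le r^2q_i+\kappa_1/N$. The first sum is therefore at most $r^2(q^2+v)/2+\kappa_1q$. The terms containing $v$ then add up to
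\[
\frac{r^2-\lambda+\Delta^2}{2}\,v\le\Delta^2pq .
\]
Dividing by $q$ gives $\Ecal(U)\le\lambda'q+\kappa_0'$, which proves the claim.

After $l$ applications of \eqref{eq:step}, the coefficient in (a) is
\[
\lambda_l=2^{-l}(\lambda+\Delta^2-r^2)-(\Delta^2-r^2).
\]
By the choice of $k$, the numbers $\lambda_0,\dots,\lambda_k$ are nonnegative and $\lambda_{k+1}<0$. We may therefore apply the claim $k+1$ times, and we obtain
\[
0\le\Ecal(\Omega)\le\lambda_{k+1}Q(\Omega)+(s+1)^{k+1}\kappa_0+(\kappa_1+\Delta^2\eta p)S_k .
\]
Since $(s+1)^k\le S_k$, this implies \eqref{eq:halving}. \qed

\paragraph{Proof of Lemma \ref{lem:upper}} By Lemma \ref{lem:reduction}, it suffices to consider a Gaussian instance. Let $F_i=C_i\setminus\bigcup_{i'<i}C_{i'}$. Ignore the $F_i$ of measure zero, and write $\nu(F_i)=\tail(z_i)$ for the others. The error is $\sum_i\tail(z_i)$. Choosing $j$ with $h_{ij}\le0$ shows that $F_i\subseteq\{x:\ip{u_{ij}}x\ge z\}$, so $z_i\ge z$.

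Put $\delta=\theta\Delta$. Fix a point $x_0$, and let $I$ be the set of $i$ for which there is a point $x_i\in F_i$ with $\|x_i-x_0\|<\delta$. We show that $|I|\le\eta\Gamma_s(\theta)$.

Suppose first that $\theta\le1/2$, and let $i'$ be the largest element of $I$. Every $i\in I$ has $\|x_i-x_{i'}\|<\Delta$, so $M_i(x_{i'})>y$. Since $x_{i'}\in C_{i'}$, it follows that $|I|\le\eta$.

If $\theta>1/2$, apply Lemma \ref{lem:halving} to the counting measure on $\{(x_i,i):i\in I\}$. Its hypotheses hold with $p=1$, $\lambda=r^2=\delta^2$ and $\kappa_0=\kappa_1=0$. In this case \eqref{eq:halving} reads $|I|\le\eta\Gamma_s(\theta)$.

Integrating $|I|$ over $x_0$ and using (F2), we obtain
\begin{equation}\label{eq:overlap}
\sum_i\tail(z_i-\delta)\le\eta\,\Gamma_s(\theta).
\end{equation}
By (F1), $\tail(z_i)\le\tail(z_i-\delta)\,\tail(z)/\tail(z-\delta)$. Summing over $i$ proves the lemma. \qed

\paragraph{A Common Construction for Lemmas \ref{lem:independent} and \ref{lem:tree}} Let $X$ take finitely many values. Let $f_1,\dots,f_N$ be $\{\pm1\}$-valued functions that are linearly independent in $L^2(P_X)$. Let $a_1,\dots,a_s$ be $[0,2]$-valued functions with $\EE a_j^2=1$. Let $(h_{ij})$ be a real array with $h_{i1}=0$ for all $i$. By linear independence there are functions $g_j$, bounded uniformly in $n$, such that $\EE[f_ig_j]=h_{ij}-1/n$ for all $i$ and $j$.

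Label the actions $\pm1$. Let $A$ and $\chi$ be uniform signs, with $X,A,\chi$ independent, and set
\[
Y_j=\frac12+\frac18\Bigl(\chi\,a_j(X)+\frac{A\,g_j(X)}{\sqrt n}\Bigr).
\]
These outcomes lie in $[0,1]$ for large $n$. Let $\pi_i$ play $f_i(X)$, let $\pi_0$ play a uniform action, and take $w=0$ and $\tilde\mu\equiv1/2$. Then
\[
\phi_{ij}=f_i(X)\,A\,\bigl(Y_j-\tfrac12\bigr),\qquad D_j(\pi_i)=\frac{h_{ij}-1/n}{8\sqrt n}.
\]
Every candidate violates guardrail $1$, so any certification is an error. The covariance of $\phi_{ij}$ and $\phi_{i'j'}$ tends to $\ip{f_ia_j}{f_{i'}a_{j'}}/64$, and $\hat\sigma_{ij}\to1/8$ in probability. By the central limit theorem, $(Z_{ij})$ converges in law to
\begin{equation}\label{eq:limit}
\zeta_{ij}(G)=h_{ij}+\ip{f_ia_j}{G},
\end{equation}
where $G$ is a standard Gaussian vector in $L^2(P_X)$. Each limiting coordinate has variance one. Hence the probability of any event defined by comparing the $Z_{ij}$ with $y$ and $z$ converges, and we may work directly with \eqref{eq:limit}.

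\paragraph{Proof of Lemma \ref{lem:independent}} Let $X$ be uniform on $\{\pm1\}^N$, and take $f_i(X)=X_i$, $a_j\equiv1$ and $h_{ij}=0$. The limiting scores are i.i.d.\ standard normal. In an infinite sequence of such scores, the first $\eta$ that exceed $y$ are independent, and each reaches $z$ with probability $\tail(z)/\tail(y)$. Letting $N\to\infty$ gives the first inequality. The second follows from $1-(1-x)^\eta\ge1-e^{-\eta x}\ge\frac12\min(1,\eta x)$. \qed

\paragraph{Proof of Lemma \ref{lem:tree}} We specify $(f_i)$, $(a_j)$ and $(h_{ij})$ in the common construction.

\emph{Step 1: the tree.} Let $L$ be the largest power of two with $1+d(L-1)\le s$. Then $s/(2d)<L\le s$. Define positive numbers $\rho_1,\dots,\rho_{d+1}$ and $\Delta_*$ by
\[
\rho_\ell^2=2^{\ell-1}\,\frac{z^2-b^2}{2^d-1}\quad(\ell\le d),\qquad\rho_{d+1}=b,\qquad\Delta_*^2=z^2+\rho_1^2 .
\]
Then $\sum_\ell\rho_\ell^2=z^2$, and \eqref{eq:treecond} says that $\Delta_*\ge\Delta+2t$. For $\ell\le d$ we have $\rho_\ell^2-\sum_{k<\ell}\rho_k^2=\rho_1^2$, and therefore
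\begin{equation}\label{eq:balance}
\rho_\ell^2+\sum_{k\ge\ell}\rho_k^2=\Delta_*^2 .
\end{equation}

Let $W_1,\dots,W_{d+1}$ be binary coordinate spaces, with $|W_\ell|=L$ for $\ell\le d$ and $|W_{d+1}|\ge\eta$. The covariate is $X=(\mathsf k,\omega_1,\dots,\omega_{d+1})$. Its components are independent, $P(\mathsf k=\ell)=\rho_\ell^2/z^2$, and $\omega_\ell$ is uniform on $W_\ell$.

The candidates are indexed by $i=(i_1,\dots,i_{d+1})$. Here $i_\ell$ ranges over $W_\ell$ for $\ell\le d$, and $i_{d+1}$ ranges over a fixed subset of $W_{d+1}$ of size $\lceil\eta/2\rceil$. Thus $N=L^d\lceil\eta/2\rceil$. A \emph{cluster} is a set of all candidates sharing the same first $d$ coordinates. Set
\[
f_i(X)=(-1)^{\sum_{k\le\mathsf k}i_k\cdot\omega_k},\qquad
\be_{i_1\dots i_\ell}(X)=\frac z{\rho_\ell}\,\mathbf 1[\mathsf k=\ell]\,(-1)^{\sum_{k\le\ell}i_k\cdot\omega_k}.
\]
The functions $\be_{i_1\dots i_\ell}$, over all prefixes of all lengths, are orthonormal, and
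\[
zf_i=\sum_{\ell=1}^{d+1}\rho_\ell\,\be_{i_1\dots i_\ell}.
\]
The leaf vector $\be_i=\be_{i_1\dots i_{d+1}}$ appears only in $f_i$, so the $f_i$ are linearly independent.

\emph{Step 2: the guardrails.} Take $a_1\equiv1$ and $h_{i1}=0$. For each $\ell\le d$ and each nonzero $v\in W_\ell$, add a guardrail $j=(\ell,v)$ with
\[
a_j(X)=\frac z{\Delta_*}\Bigl(\mathbf 1[\mathsf k=\ell]\bigl(1-(-1)^{v\cdot\omega_\ell}\bigr)+\mathbf 1[\mathsf k>\ell]\Bigr),\qquad h_{ij}=z+t-\Delta_*+\frac{\rho_\ell^2}{\Delta_*}.
\]
This uses $1+d(L-1)\le s$ guardrails. Any remaining ones are copies of the first. We have $0\le a_j\le2$ and
\[
f_ia_j=\frac1{\Delta_*}\Bigl(\sum_{k\ge\ell}\rho_k\,\be_{i_1\dots i_k}-\rho_\ell\,\be_{i_1\dots i_{\ell-1},\,i_\ell+v}\Bigr).
\]
By \eqref{eq:balance} this is a unit vector, so $\EE a_j^2=1$. The same identity gives
\begin{equation}\label{eq:own}
\zeta_{ij}(zf_i)=z+t\qquad\text{for every }j=(\ell,v).
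\end{equation}
Now let $i'$ lie outside the cluster of $i$. Let $\ell\le d$ be the first coordinate at which they differ, and let $j=(\ell,\,i_\ell+i'_\ell)$. Then $\ip{f_{i'}a_j}{zf_i}=-\rho_\ell^2/\Delta_*$, so
\begin{equation}\label{eq:rival}
\zeta_{i'j}(zf_i)=z+t-\Delta_*\le y-t .
\end{equation}

\emph{Step 3: disjoint error events.} Let $E_i$ be the event that $\ip{f_i}G\ge z$ and the following three conditions hold:
\begin{enumerate}
\item[(1)] $M_i(G)\ge z$ and $\ip{\be_i}G\ge b-t$;
\item[(2)] $\ip{\be_{i'}}G<b-t$ for every candidate $i'\ne i$;
\item[(3)] at most $\lfloor\eta/2\rfloor$ candidates outside the cluster of $i$ have a score above $y$.
\end{enumerate}
The events $E_i$ are disjoint by (1) and (2). On $E_i$, one score reaches $z$, and at most $\lceil\eta/2\rceil+\lfloor\eta/2\rfloor=\eta$ scores exceed $y$.

Condition on $\ip{f_i}G\ge z$, and write $G=zf_i+G'$. By (F1), the component of $G'$ along $f_i$ is nonnegative and stochastically smaller than $|N_1|$, where $N_1$ is standard normal. The orthogonal component is an independent standard Gaussian vector. For a unit vector $u$ with $\varrho=|\ip u{f_i}|$, the variable $\ip u{G'}$ is thus stochastically smaller than $\varrho|N_1|+\sqrt{1-\varrho^2}\,N_2$, where $N_2$ is an independent standard normal variable. Hence, conditionally,
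\begin{equation}\label{eq:fluct}
P\bigl(\ip u{G'}>t\bigr)\le2\tail(t)\qquad\text{for every unit vector }u.
\end{equation}

We bound the conditional probability that each condition fails. Guardrail $1$ and its copies are at least $z$ by the conditioning. By \eqref{eq:own}, \eqref{eq:fluct} and $\ip{\be_i}{zf_i}=b$, condition (1) fails with probability at most $2s\tail(t)$. The other leaf vectors are orthogonal to $f_i$, so (2) fails with probability at most $N\tail(b-t)$. By \eqref{eq:rival} and \eqref{eq:fluct}, the count in (3) has mean at most $2N\tail(t)$. By Markov's inequality, (3) fails with probability at most
\[
\frac{2N\tail(t)}{\lfloor\eta/2\rfloor+1}\le2L^d\tail(t).
\]
By (F1), $\tail(t)\le1/(16s^d)$ and $\tail(b-t)\le1/(4\eta s^d)$. Since $L\le s$ and $N\le\eta s^d$, the three failure probabilities add up to at most $1/2$. Therefore
\[
P\Bigl(\bigcup_iE_i\Bigr)\ge\frac{N\tail(z)}2\ge\frac{L^d\alpha}4\ge\frac\alpha4\Bigl(\frac s{2d}\Bigr)^d .
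\]
On each $E_i$, Algorithm \ref{alg:scan} certifies a candidate, whatever the order of the scan. \qed

\paragraph{Proof of Theorem \ref{thm:main}} By (F1) and the hypotheses,
\begin{equation}\label{eq:scales}
\alpha=e^{-(1-\beta+o(1))z^2/2},\qquad\Gamma_s(\theta)=e^{o(z^2)}\ \text{ for each fixed }\theta\in(0,1).
\end{equation}

\emph{Part (i), upper bound.} The floor function is right-continuous. We can therefore fix $\tau\in(0,m^2-1)$, depending only on $(m,\beta)$, such that
\[
\Bigl\lfloor\log_2\frac{m^2-\beta}{m^2-1-\tau}\Bigr\rfloor=d .
\]
Put $r=z\sqrt{1+\tau}$ and $\Gamma=\Gamma_s(r/\Delta)$. Consider any Gaussian instance, and define $F_i$ and $z_i$ as in the proof of Lemma \ref{lem:upper}. All the estimates below are uniform over instances.

Call $i$ \emph{heavy} if $z_i\le r$. Inequality \eqref{eq:overlap} with $\delta=r$ shows that at most $2\eta\Gamma$ indices are heavy. Combined with (F1) and \eqref{eq:scales}, it also gives
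\begin{equation}\label{eq:light}
\sum_{i:\,z_i>r}\tail(z_i)\le\frac{\tail(r)}{\tail(0)}\,\eta\Gamma=o(\alpha).
\end{equation}
Delete all candidates that are not heavy, keeping the sets $F_i$ of the heavy ones unchanged. The new instance has $N\le2\eta\Gamma$ candidates, and still $F_i\subseteq C_i$. Let $Q$ be the measure whose part with label $i$ is $\nu$ restricted to $F_i$. Each label has mass at most $p=\tail(z)$.

We verify the hypotheses of Lemma \ref{lem:halving} with $x_0=0$. The $F_i$ are disjoint, so each $U\subseteq\Omega$ has the same mass $q$ and barycenter $\bar x$ as some Borel set $U'$ has under $\nu$. If $q>0$, Jensen's inequality gives
\[
e^{\|\bar x\|^2}\le\frac1q\int_{U'}e^{\ip{\bar x}x}\,d\nu\le\frac{e^{\|\bar x\|^2/2}}q .
\]
Thus $\Ecal(U)\le2q\log(1/q)$. For every $a\ge0$, the maximum of $2q\log(1/q)-aq$ over $q>0$ is $(2/e)e^{-a/2}$. Hence
\[
\Ecal(U)\le a\,Q(U)+e^{-a/2}\qquad\text{for all }U\text{ and all }a\ge0 .
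\]
Taking $a=\lambda:=(1-\beta+\tau)z^2$ gives (a) with $\kappa_0=e^{-\lambda/2}$. Taking $a=r^2$ gives (b) with $\kappa_1=2\eta\Gamma e^{-r^2/2}$. By \eqref{eq:scales}, $(s+1)\kappa_0+\kappa_1=o(\alpha)$. Moreover,
\[
1+\frac{\lambda}{\Delta^2-r^2}=\frac{m^2-\beta}{m^2-1-\tau},
\]
so $k=d$ in Lemma \ref{lem:halving}. That lemma gives
\[
\sum_{i\text{ heavy}}\nu(F_i)=Q(\Omega)\le\frac{m^2+o(1)}{m^2-1-\tau-2^{-d-1}(m^2-\beta)}\;S_d\,\alpha .
\]
The denominator is a positive constant, and $S_d\le2(s+1)^d\le2^{d+1}s^d$. Adding \eqref{eq:light} and applying Lemma \ref{lem:reduction} yields $R\le c_2s^d$ for large $z$.

\emph{Part (i), lower bound.} If $d=0$, Lemma \ref{lem:independent} gives $R\ge1/2$. Suppose that $d\ge1$ and that the logarithm in \eqref{eq:d} is not an integer. Then $\beta<1$ and
\[
m^2<1+\frac{1-\beta}{2^d-1}.
\]
In Lemma \ref{lem:tree} we have $t=o(z)$ and $b=(\sqrt\beta+o(1))z$. Hence $b<z$ and \eqref{eq:treecond} both hold for large $z$, and $R\ge\frac14(2d)^{-d}s^d$.

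\emph{Part (ii).} For the upper bound, apply Lemma \ref{lem:upper} with $k=\lfloor\log_2z\rfloor$ and $\theta^2=1-2^{-k}$. Then $z-\theta z\le z2^{-k}\le2$ and $\Gamma_s(\theta)=2^{k+1}S_k\le4(4s)^k$. Since $s\to\infty$,
\[
R\le\frac{4(4s)^k}{\tail(2)}=s^{(1+o(1))\log_2z}.
\]
For the lower bound, fix $\tau\in(0,1)$ and apply Lemma \ref{lem:tree} with $d=\lfloor(1-\tau)\log_2z\rfloor$. Here $t=z^{o(1)}$ and $b=(\sqrt\beta+o(1))z$. Consequently
\[
(z+2t)^2-z^2=z^{1+o(1)},\qquad\frac{z^2-b^2}{2^d-1}\ge(1-\beta-o(1))\,z^{1+\tau}.
\]
Thus $b<z$ and \eqref{eq:treecond} hold for large $z$. Since $\log(2d)=O(\log\log z)=o(\log s)$, we obtain $R\ge s^{(1-\tau-o(1))\log_2z}$. Now let $\tau\downarrow0$.

\emph{Part (iii).} For each fixed $\theta\in(0,1)$, Lemmas \ref{lem:upper} and \ref{lem:independent} and the trivial bound $\Err\le1$ give
\[
\frac12\min\Bigl\{\frac1\alpha,\frac1{\tail((1-m)z)}\Bigr\}\le R\le\min\Bigl\{\frac1\alpha,\frac{\Gamma_s(\theta)}{\tail((1-\theta m)z)}\Bigr\}.
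\]
Take logarithms, apply (F1) and \eqref{eq:scales}, and then let $\theta\uparrow1$. \qed

\end{document}
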